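\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ra}{\rightarrow}
\newcommand{\dg}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Degenerations of KW-models: how the Kronecker indices jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract}. We ask when a Kronecker-Weierstrass pencil (KW-pencil) in $n\geq 2$ variables is a limit of KW-pencils with other Kronecker indices. A necessary condition is given by the dominance order, an index $d$ being counted $\binom{n+d}{n-1}$ times. This condition is sufficient once both pencils are replaced by a suitable multiple. No multiple is needed if the indices are at most $D$ and the $D-1$ dominance inequalities hold with a margin depending only on $n$ and $D$. For $n=2$, we find exactly which jumps occur when common Jordan summands are allowed. They correspond to Hilbert functions of modules of finite length, and they are described by a finer dominance order. For a large enough signal number, the results apply to minimal proper KW-models.

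\medskip

{\bf Key words}. KW-model, Kronecker indices, degeneration, dominance order, free resolution, Hilbert function.

\section{Introduction}

In what follows, $\mathbb{F}$ is $\mathbb{R}$ or $\mathbb{C}$, and $T=\mathbb{F}[s_0,s_1,\ldots ,s_n]$. Except when recalling the classical case, we assume that $n\geq 2$.

Lomadze \cite{L} has shown that a linear differential system in $n$ variables has, up to similarity, exactly one minimal proper KW-model
$$
K_1\partial_1(x)+\cdots +K_n\partial_n(x)-Lx=Mw.
$$
The pencil $(K,L)$ of such a model is similar to a direct sum $KW(a)$ of Jordan pencils, and its Kronecker indices $a=(a_1,\ldots ,a_p)$ are the observability indices of the system.

Our question is how these indices can change when the coefficients of the model tend to a limit. Write $a\dg b$, and say that $a$ {\em degenerates} to $b$, if $KW(b)$ is a limit of pencils similar to $KW(a)$. Of course, the two pencils must have the same size.

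For $n=1$, the answer is classical (see Hazewinkel and Martin \cite{HM}, Pokrzywa \cite{P}). For pencils of the same size, $a\dg b$ if and only if $a$ is dominated by $b$, that is,
$$
\sum_i (a_i-k)_+\leq \sum_j (b_j-k)_+\ \ \ \text{for all } k\geq 0.
$$
In this case the size determines the number of indices, and a degeneration is a flat family of vector bundles on the projective line.

For $n\geq 2$, direct sums of line bundles on $\mathbb{P}^n$ are rigid, and one might expect that the indices cannot change at all. But the size no longer determines the number of indices, and they do change. For instance, when $n=2$, we have $(2,2,2)\dg (4,0,0,0)$. Thus, models of three second order equations can converge to a model of one fourth order equation and three static ones. We know of no earlier treatment of this phenomenon. Semicontinuity theorems for flat families of bundles, such as those of Shatz \cite{S} and of Anghel and Chindea \cite{AC}, do not apply to the cokernels of our pencils, because their rank goes up in every nontrivial degeneration (Corollary 1).

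Put
$$
\rho(d)=\binom{n+d}{n-1}\ \ \ \text{and}\ \ \ \lambda_a(k)=\sum_i\rho(a_i)(a_i-k)_+ .
$$
When $n=2$, arrange $a$ in decreasing order and form the word
$$
\omega(a)=(0,1,\ldots ,a_1+1,\ \ 0,1,\ldots ,a_2+1,\ \ \ldots ,\ \ 0,1,\ldots ,a_p+1).
$$
For pencils $KW(a)$ and $KW(b)$ of the same size, we consider two conditions:

(A) $\lambda_a(k)\leq \lambda_b(k)$ for all $k\geq 0$;

(B) ($n=2$) for every $m$, the sum of the first $m$ letters of $\omega(a)$ does not exceed the sum of the first $m$ letters of $\omega(b)$.\\
Condition (A) is the dominance order on the lists obtained by repeating each index $d$ exactly $\rho(d)$ times.

We prove that (A) is necessary for $a\dg b$, and that it holds if and only if, for some $N\geq 1$, the sum of $N$ copies of $KW(a)$ degenerates to the sum of $N$ copies of $KW(b)$ (Theorem 1). One can take $N=1$ if all indices are at most $D$ and $\lambda_b(k)-\lambda_a(k)\geq C$ for $0<k<D$, where $C$ depends only on $n$ and $D$ (Theorem 2). For $n=2$, condition (B) holds if and only if $KW(a)\oplus KW(e)$ degenerates to $KW(b)\oplus KW(e)$ for some $e$ (Theorem 3). This gives the complete list of jumps of the multiplicities of the indices in two variables. Finally, every degeneration $a\dg b$ is realized by minimal proper KW-models whose signal number is at least the length of $b$ (Theorem 4).

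The main tools taken from elsewhere are the pure resolutions of Eisenbud, Fl{\o}ystad and Weyman \cite{EFW} and of Eisenbud and Schreyer \cite{ES}, and Macaulay's theorem \cite{M}. The necessity of (A) is a semicontinuity argument of the kind used in \cite{S}. The growth of subspaces was used as an obstruction to degeneration of modules by Nornes \cite{N}, who gave examples of degenerations that exist only after passing to multiples.

By a {\em list} we mean a finite sequence of nonnegative integers, taken up to permutation. We write $(a,e)$ for the concatenation of two lists, $a^N$ for $N$ copies of $a$, and $d^N$ for the list of $N$ entries equal to $d$. The number of entries of $a$ equal to $d$ is denoted by $\gamma_a(d)$. We put $x_+=\max(x,0)$, and $[0,D]$ is the set $\{0,\ldots ,D\}$. The space of forms of degree $d$ is $T_d$.

\section{Preliminaries}

We regard a pencil $(K,L)$ from $X$ to $Y$ as the single linear map
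$$
X\ra Y\otimes T_1,\ \ \ x\mapsto K_1x\otimes s_1+\cdots +K_nx\otimes s_n-Lx\otimes s_0 .
$$
Its {\em size} is the pair $(\dim X,\dim Y)$. A morphism of pencils is a pair of linear maps $X\ra X'$, $Y\ra Y'$ commuting with all $K_i$ and with $L$. Limits are taken in the usual topology on matrices.

By the exact sequence (4) of \cite{L}, the Jordan pencil of index $d$ is the inclusion into $T_d\otimes T_1$ of
$$
X(d)=Ker(T_d\otimes T_1\ra T_{d+1}).
$$
For a list $a$, put $X(a)=\oplus X(a_i)$, and let $T(a)=\oplus T(a_i)$ be the graded free module with components $T(a)_k=\oplus T_{a_i+k}$. Then $KW(a)$ is the first map in the exact sequence
\begin{equation}\label{kw}
0\ra X(a)\ra T(a)_0\otimes T_1\ra T(a)_1\ra 0 .
\end{equation}
In particular, a homogeneous homomorphism $T(a)\ra T(b)$ induces a morphism $KW(a)\ra KW(b)$. The size of a list $a$ is, by definition, that of $KW(a)$. We have
\begin{equation}\label{dim}
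\dim X(d)=d\rho(d)\ \ \ \text{and}\ \ \ \dim T_d=\frac{(d+1)\rho(d)}{n}.
\end{equation}

Call a finitely supported function $\delta:\mathbb{Z}_+\ra\mathbb{Q}$ {\em balanced} if
$$
\sum_d\rho(d)\delta(d)=0\ \ \ \text{and}\ \ \ \sum_d d\rho(d)\delta(d)=0 .
$$
By (\ref{dim}), two lists $a$ and $b$ have the same size if and only if $\gamma_b-\gamma_a$ is balanced. If $a\dg b$, we call $\gamma_b-\gamma_a$ the {\em jump} of the degeneration.

For $k\in\mathbb{Z}$, set $\lambda_\delta(k)=\sum_d\rho(d)\delta(d)(d-k)_+$, so that $\lambda_a=\lambda_{\gamma_a}$. Then
\begin{equation}\label{diff}
\lambda_\delta(k-1)-2\lambda_\delta(k)+\lambda_\delta(k+1)=\rho(k)\delta(k)\ \ \ (k\geq 0).
\end{equation}
If $\delta$ is balanced and has support between $i$ and $j$, then $\lambda_\delta(k)=0$ for $k\leq i$ and for $k\geq j$, and
\begin{equation}\label{ends}
\lambda_\delta(i+1)=\rho(i)\delta(i),\ \ \ \ \lambda_\delta(j-1)=\rho(j)\delta(j).
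\end{equation}

The relation $\dg$ is an inclusion of orbit closures, so it is reflexive and transitive. It is also compatible with concatenation. The following standard fact is the source of all our degenerations.

\begin{lem}\label{ext}
If there is an exact sequence of pencils
$$
0\ra KW(b')\ra KW(a)\ra KW(b'')\ra 0,
$$
then $a\dg (b',b'')$.
\end{lem}
{\em Proof}. In suitable bases, $KW(a)$ is block triangular with diagonal blocks $KW(b')$ and $KW(b'')$. Multiplying the off-diagonal block by $t\neq 0$ gives a similar pencil. Now let $t$ tend to $0$. $\quad\Box$

\medskip

We shall use two known theorems.

{\em Pure resolutions} (\cite{EFW}; Theorem 0.1 in \cite{ES}). For any integers $d_0<\cdots <d_{n+1}$, there is a graded $T$-module of finite length with a minimal free resolution $0\ra F_{n+1}\ra\cdots\ra F_0$ in which each $F_i$ is nonzero and generated in degree $d_i$.

{\em Macaulay's theorem} \cite{M}. For a subspace $W\subseteq T_d$, let $W^{lex}$ be the span of the first $\dim W$ monomials of degree $d$ in the lexicographic order. Then $\dim T_1W\geq \dim T_1W^{lex}$.

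\section{Degenerations from free resolutions}

The pencil $KW(a)$ depends only on the components of $T(a)$ of degrees $0$ and $1$. For this reason, a long exact sequence of free modules can give a short exact sequence of pencils.

\begin{lem}\label{res}
Let $0\ra F_{n+1}\ra\cdots\ra F_0$ be a free resolution of a graded module $Q$ of finite length. Suppose that $F_i$ is generated in degree $i$ for $0\leq i\leq n-2$. Suppose also that the basis elements of $F_{n-1}$, $F_n$, $F_{n+1}$ have degrees $n+b'_j$, $n+a_j$, $n+b''_j$, respectively, where $b'$, $a$, $b''$ are lists. Then there is an exact sequence
$$
0\ra KW(b')\ra KW(a)\ra KW(b'')\ra 0
$$
induced by homogeneous homomorphisms. In particular, $a\dg (b',b'')$.
\end{lem}
{\em Proof}. Put $G_i=Hom(F_i,T(-n))$. Since $Q$ has finite length, the sequence
$$
0\ra G_0\ra\cdots\ra G_{n+1}\ra Ext^{n+1}(Q,T(-n))\ra 0
$$
is exact, and the component of degree $k$ of its last term is dual to $Q_{-k-1}$. This is zero for $k\geq 0$, because $Q$ is generated in degree $0$. For $i\leq n-2$, the module $G_i$ is a sum of copies of $T(i-n)$, so it vanishes in degrees $0$ and $1$. Hence the complex
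$$
0\ra T(b')\ra T(a)\ra T(b'')\ra 0
$$
formed by $G_{n-1}$, $G_n$, $G_{n+1}$ is exact in degrees $0$ and $1$. By (\ref{kw}) and the snake lemma, $0\ra X(b')\ra X(a)\ra X(b'')\ra 0$ is exact too. $\quad\Box$

\medskip

{\em Example 1}. Let $n=2$ and $Q=T/(s_0^2,s_1^2,s_2^2)$. The Koszul resolution
$$
0\ra T(-6)\ra T(-4)^3\ra T(-2)^3\ra T
$$
gives $(2,2,2)\dg (4,0,0,0)$. Both lists have size $(24,18)$.

\begin{lem}\label{three}
Let $0\leq i<d<j$. For some positive integers $x,y,z$, there is an exact sequence
$$
0\ra KW(i^y)\ra KW(d^x)\ra KW(j^z)\ra 0
$$
induced by homogeneous homomorphisms. In particular, $d^x\dg (i^y,j^z)$.
\end{lem}
{\em Proof}. Apply Lemma \ref{res} to a pure resolution with the degrees $0,1,\ldots ,n-2$, $n+i$, $n+d$, $n+j$. $\quad\Box$

\medskip

For each triple $i<d<j$, fix one such degeneration and denote its jump by $\eps_{i,d,j}$. This function is balanced, positive at $i$ and $j$, negative at $d$, and zero elsewhere.

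\section{Weighted dominance}

All our necessary conditions come from the next lemma.

\begin{lem}\label{limit}
Suppose that $a\dg b$, and let $a'$ be a sublist of $a$. Then there are subspaces $W_j\subseteq T_{b_j}$ such that
$$
\sum_j\dim W_j=\sum_i\dim T_{a'_i}\ \ \ \text{and}\ \ \ \sum_j\dim T_1W_j\leq\sum_i\dim T_{a'_i+1}.
$$
\end{lem}
{\em Proof}. Put $X=X(b)$, $Y=T(b)_0$ and $r=\dim T(a')_0$. Let $P_m:X\ra Y\otimes T_1$ be pencils similar to $KW(a)$ that converge to $KW(b)$. The summand $KW(a')$ gives a subspace $Y_m\subseteq Y$ of dimension $r$ such that the map $X\ra (Y/Y_m)\otimes T_1$ induced by $P_m$ has a kernel of dimension $\dim X(a')$.

The Grassmannian is compact, so we may assume that $Y_m$ converges to a subspace $W$. The dimension of a kernel cannot drop in the limit. Therefore $X\cap (W\otimes T_1)$ has dimension at least $\dim X(a')$. By (\ref{kw}),
$$
\dim T_1W\leq (n+1)r-\dim X(a')=\dim T(a')_1 .
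$$
Let $W_j$ consist of the $j$-th components of those elements of $W$ whose first $j-1$ components vanish. Then $\sum\dim W_j=\dim W$. The same construction applied to $T_1W$ gives spaces that contain $T_1W_j$, whence $\sum\dim T_1W_j\leq\dim T_1W$. $\quad\Box$

\medskip

Put $\theta_d=\dim T_{d+1}/\dim T_d=1+n/(d+1)$. The following inequality is a well-known weak form of Macaulay's theorem.

\begin{lem}\label{growth}
For every subspace $W\subseteq T_d$, we have $\dim T_1W\geq\theta_d\dim W$.
\end{lem}
{\em Proof}. The function $f(W)=\theta_d\dim W-\dim T_1W$ satisfies
$$
f(W+W')+f(W\cap W')\geq f(W)+f(W').
$$
So there is a largest subspace on which $f$ attains its maximum. It is invariant under $GL(T_1)$, hence equal to $0$ or $T_d$. In both cases the maximum is $0$. $\quad\Box$

\begin{thm}\label{cone}
For two lists $a$ and $b$ of the same size, the following conditions are equivalent:

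(a) $\lambda_a(k)\leq\lambda_b(k)$ for all $k\geq 0$;

(b) $a^N\dg b^N$ for some $N\geq 1$;

(c) $(a^N,e)\dg (b^N,e)$ for some $N\geq 1$ and some list $e$.
\end{thm}
{\em Proof}. Trivially, (b) implies (c).

(c) $\Rightarrow$ (a). Since $\lambda$ is additive under concatenation, it suffices to treat the case $a\dg b$. By (\ref{dim}),
$$
(\theta_k-\theta_d)\dim T_d=\frac{\rho(d)(d-k)}{k+1}.
$$
Apply Lemma \ref{limit} to the sublist of entries greater than $k$, and then use Lemma \ref{growth}:
\begin{align*}
\frac{\lambda_a(k)}{k+1}&=\sum_{a_i>k}(\theta_k\dim T_{a_i}-\dim T_{a_i+1})
\leq\sum_j(\theta_k\dim W_j-\dim T_1W_j)\\
&\leq\sum_j(\theta_k-\theta_{b_j})\dim W_j\leq\sum_j(\theta_k-\theta_{b_j})_+\dim T_{b_j}=\frac{\lambda_b(k)}{k+1}.
\end{align*}

(a) $\Rightarrow$ (b). We claim that every balanced $\delta$ with $\lambda_\delta\geq 0$ is a nonnegative rational combination of functions $\eps_{i,d,j}$ for which $\delta(i)>0$, $\delta(d)<0$ and $\delta(j)>0$. We use induction on the number of points in the support.

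Let $\delta\neq 0$. Being balanced, it is negative at some point $d$. By (\ref{ends}), its first and last nonzero values are positive. Let $i<d<j$ be the nearest points on the two sides of $d$ at which $\delta$ is positive. Put $\delta'=\delta-t\eps_{i,d,j}$, where $t$ is the largest number for which $\delta'(i)\geq 0$, $\delta'(d)\leq 0$ and $\delta'(j)\geq 0$. Then $t$ is positive and rational, no sign is reversed, and the support becomes smaller. We have $\lambda_{\delta'}(k)=\lambda_\delta(k)\geq 0$ for $k\leq i$ and for $k\geq j$. Between $i$ and $j$, the function $\lambda_{\delta'}$ is concave by (\ref{diff}). So $\lambda_{\delta'}\geq 0$ everywhere, and the claim follows by induction.

Apply the claim to $\delta=\gamma_b-\gamma_a$, and let $N$ be a common denominator of the coefficients. Take the corresponding sum of the degenerations of Lemma \ref{three}. No index occurs on both of its sides, and its jump is $N\delta$. Adding $N$ copies of the common entries of $a$ and $b$, we obtain $a^N\dg b^N$. $\quad\Box$

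\begin{cor}
If $a\dg b$ and $a\neq b$, then $b$ has more entries than $a$.
\end{cor}
{\em Proof}. Let $\delta=\gamma_b-\gamma_a$. Summing (\ref{diff}) by parts gives
$$
\sum_d\delta(d)=\sum_{k\geq 1}\lambda_\delta(k)\left(\frac{1}{\rho(k-1)}-\frac{2}{\rho(k)}+\frac{1}{\rho(k+1)}\right).
$$
Here $\lambda_\delta$ is nonnegative and not identically zero. Since $n\geq 2$, the function $1/\rho(d)=(n-1)!/((d+2)\cdots (d+n))$ is strictly convex. So the sum is positive. $\quad\Box$

\section{Removing the multiplier}

In this section we fix an integer $D\geq 2$, and all lists have their entries in $[0,D]$. The main step is to show that jumps satisfy no hidden congruences: they generate the group of all balanced integer functions.

\begin{lem}\label{alg}
Let ${\cal A}\subseteq End(\Lambda^2T_1)$ be a subalgebra that contains the identity and is stable under conjugation by $GL(T_1)$. Then ${\cal A}$ consists either of the scalars or of all endomorphisms.
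\end{lem}
{\em Proof}. Extending scalars, we may assume that $\mathbb{F}=\mathbb{C}$. The representation $U=\Lambda^2T_1$ is irreducible. The subspace $rad({\cal A})U$ is invariant and proper, hence zero, and so ${\cal A}$ is semisimple. The connected group $GL(T_1)$ preserves each isotypic component of the ${\cal A}$-module $U$, so there is only one. Thus $U=U_1\otimes U_2$ and ${\cal A}=End(U_1)\otimes 1$.

All derivations of ${\cal A}$ are inner. Therefore $\mathfrak{sl}(T_1)$ acts on $U$ through $\mathfrak{sl}(U_1)\oplus\mathfrak{sl}(U_2)$. The representations $U_1$ and $U_2$ must be irreducible, and their highest weights add up to that of $U$, which is a fundamental weight. Hence one of them has highest weight zero and is one-dimensional. $\quad\Box$

\medskip

Call a linear map $X(a)\ra X(b)$ {\em polynomial} if it is induced by a homogeneous homomorphism $T(a)\ra T(b)$. By a {\em pivot} we mean a bijective polynomial map $f:X(1^x)\ra X(D^z)$ with $x,z\geq 1$. Since $X(0)=0$, Lemma \ref{three} for the triple $0<1<D$ shows that pivots exist.

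\begin{lem}\label{frac}
Every linear map $X(a)\ra X(b)$ can be written as $\psi f^{-1}\varphi$, where $f:X(1^x)\ra X(D^z)$ is a pivot and the maps $\varphi:X(a)\ra X(D^z)$ and $\psi:X(1^x)\ra X(b)$ are polynomial.
\end{lem}
{\em Proof}. Let ${\cal S}(a,b)$ be the set of maps of this form. We first use the parallel and series connections familiar from realization theory and from Cohn's theory of localization \cite{C}. A direct sum of pivots is a pivot, so ${\cal S}(a,b)$ is a linear space. The formula
$$
(\psi f^{-1}\varphi)(\psi_1f_1^{-1}\varphi_1)=
\begin{bmatrix}\psi&0\end{bmatrix}
\begin{bmatrix}f&-\varphi\psi_1\\0&f_1\end{bmatrix}^{-1}
\begin{bmatrix}0\\ \varphi_1\end{bmatrix}
$$
shows that these spaces are closed under composition. They are also closed under composition with polynomial maps on either side.

Hence ${\cal A}={\cal S}(1,1)$ is an algebra of endomorphisms of $X(1)=\Lambda^2T_1$. It contains the identity: take for $\varphi$ the restriction of $f$ to the first summand and for $\psi$ the first projection. Conjugation by $GL(T_1)$ preserves polynomial maps, and so it preserves ${\cal A}$.

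For $d\geq 1$, the Koszul complex gives an exact sequence
\begin{equation}\label{kos}
T_{d-2}\otimes\Lambda^3T_1\ra T_{d-1}\otimes X(1)\ra X(d)\ra 0 .
\end{equation}
For $d=D$, the first map is nonzero, because $n\geq 2$ and $D\geq 2$. Fix a pivot $f$. Then
$$
x\dim X(1)=z\dim X(D)<z\dim T_{D-1}\cdot\dim X(1).
$$
The polynomial maps $\varphi:X(1)\ra X(D^z)$ form a space of dimension $z\dim T_{D-1}$, which is thus greater than $x$. The assignment $\varphi\mapsto f^{-1}\varphi$ embeds this space into ${\cal A}^x$. So $\dim{\cal A}>1$, and Lemma \ref{alg} gives ${\cal A}=End(X(1))$.

Now let $1\leq d,e\leq D$. Multiplication by $s_0^{D-d}$ gives an injective polynomial map $\varphi:X(d)\ra X(D^z)$, and the components of $f^{-1}\varphi$ lie in ${\cal S}(d,1)$. So the maps in ${\cal S}(d,1)$ have no common kernel. As ${\cal S}(d,1)$ is a left module over $End(X(1))$, it must contain all linear maps $X(d)\ra X(1)$. By (\ref{kos}), the images of the polynomial maps $X(1)\ra X(e)$ span $X(e)$. Hence ${\cal S}(d,e)$ contains all linear maps $X(d)\ra X(e)$. The general case follows by treating each block separately. $\quad\Box$

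\begin{lem}\label{absorb}
If $a$ and $b$ have the same size, then there are integers $x,y,z\geq 0$ such that
$$
1^x\dg (0^y,D^z)\ \ \ \text{and}\ \ \ (a,1^x)\dg (b,0^y,D^z).
$$
\end{lem}
{\em Proof}. We start with an observation. Suppose that a list $v$ has no zero entries and that there is a bijective polynomial map $X(u)\ra X(v)$. For $g\in T_{d-1}$, the space $X(d)$ contains $gs_i\otimes s_j-gs_j\otimes s_i$. So $T(v)_0$ is spanned by the images of $X(v)$ under $K_1,\ldots ,K_n,L$, and the morphism $KW(u)\ra KW(v)$ is surjective. Its kernel has zero state space, hence is $KW(0^y)$ for some $y$. By Lemma \ref{ext}, $u\dg (v,0^y)$.

Let $b^+$ be the list of nonzero entries of $b$. The spaces $X(a)$ and $X(b^+)$ have the same dimension. By Lemma \ref{frac}, there is a bijection between them of the form $\psi f^{-1}\varphi$. Up to sign, it is the Schur complement of $f$ in the polynomial map
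$$
\begin{bmatrix}0&\psi\\ \varphi&f\end{bmatrix}:X(a)\oplus X(1^x)\ra X(b^+)\oplus X(D^z),
$$
which is therefore bijective. Applying the observation to $f$ and to this map, we get $1^x\dg (0^y,D^z)$ and $(a,1^x)\dg (b^+,0^{y'},D^z)$. Comparison of the sizes shows that $(b^+,0^{y'})=(b,0^y)$. $\quad\Box$

\begin{thm}\label{margin}
For every $D\geq 2$, there is a constant $C$, depending only on $n$ and $D$, with the following property. If $a$ and $b$ are lists of the same size with entries in $[0,D]$, and if
$$
\lambda_b(k)-\lambda_a(k)\geq C\ \ \ \text{for}\ \ 0<k<D,
$$
then $a\dg b$.
\end{thm}
{\em Proof}. All choices below are made independently of $a$ and $b$.

{\em Step 1: decomposing the jump}. Let $\Gamma$ be the group of balanced integer functions on $[0,D]$, and let $J\subseteq\Gamma$ be the monoid of jumps of degenerations with entries in $[0,D]$. By Lemma \ref{absorb}, $J$ generates $\Gamma$ as a group.

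For $0<k<D$, put $\eps_k=\eps_{k-1,k,k+1}$. The function $\lambda_{\eps_k}$ is positive at $k$ and zero elsewhere. By (\ref{diff}), an element $\delta\in\Gamma$ is determined by $\lambda_\delta(1),\ldots ,\lambda_\delta(D-1)$. So the $\eps_k$ span a subgroup $\Gamma'$ of finite index. A submonoid of a finite group is a subgroup, and hence $J$ maps onto $\Gamma/\Gamma'$.

Choose a finite set $E\subseteq J$ that meets every coset. Let $C_0$ be an upper bound for all the functions $\lambda_\eta$ with $\eta\in E$. Every $\delta\in\Gamma$ has the form
\begin{equation}\label{dec}
\delta=\eta+\sum_k m_k\eps_k\ \ \ (\eta\in E,\ m_k\in\mathbb{Z}),
\end{equation}
and if $\lambda_\delta(k)\geq C_0$ for $0<k<D$, then all $m_k\geq 0$.

{\em Step 2: lists containing every index many times}. Realize each element of $E\cup\{\eps_1,\ldots ,\eps_{D-1}\}$ by a degeneration, and let $B_0$ bound the multiplicities that occur in these degenerations. Then each of these jumps can be performed on any list in which every index of $[0,D]$ occurs at least $B_0$ times. Using the maximum norm, put
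$$
B_1=\max_{\eta\in E}|\eta|+2\sum_k|\eps_k|\ \ \ \text{and}\ \ \ B=B_0+B_1 .
$$
Call a list {\em rich} if every index of $[0,D]$ occurs in it at least $B$ times.

Let $u$ and $v$ be rich lists of the same size with $\lambda_v(k)-\lambda_u(k)\geq C_0$ for $0<k<D$. We claim that $u\dg v$. Write $\gamma_v-\gamma_u$ in the form (\ref{dec}), and put $m=\max(1,m_1,\ldots ,m_{D-1})$. Starting from $u$, perform first the jump $\eta$, and then $m$ rounds of jumps. In round $l$, perform each $\eps_k$ exactly $\lfloor lm_k/m\rfloor-\lfloor (l-1)m_k/m\rfloor$ times.

At any moment of round $l$, the number of jumps $\eps_k$ made so far differs from $lm_k/m$ by less than $2$. So the current multiplicity function is within $B_1$ of
$$
(1-l/m)\gamma_u+(l/m)\gamma_v ,
$$
and it is therefore at least $B_0$ on $[0,D]$. Thus every jump can be performed, and the claim is proved.

{\em Step 3: reduction to rich lists}. For each $d$ with $0<d<D$, fix a degeneration $d^{x_d}\dg u_d$ with $u_d$ rich. To get one, take $B$ copies of the degenerations of Lemma \ref{three} for all $i<d<j\leq D$, together with $B$ copies of the trivial degeneration $d\dg d$. Using the triples $0<d<D$ and the trivial degeneration $(0,D)\dg (0,D)$ in the same way, fix a degeneration $v\dg (0^y,D^z)$ with $v$ rich.

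Now let $a$ and $b$ satisfy the hypothesis, and put $\delta=\gamma_b-\gamma_a$. By (\ref{ends}), $\rho(0)\delta(0)\geq C$ and $\rho(D)\delta(D)\geq C$. Since $\delta$ is balanced,
$$
\sum_{0<d<D}\rho(d)\gamma_a(d)\geq 2C .
$$
If $C$ is large enough, we can therefore write $b=(b_*,0^y,D^z)$ and, for some $d$, $a=(a_*,d^{x_d})$. Replacing $a$ and $b$ by the rich lists $(a_*,u_d)$ and $(b_*,v)$ changes $\lambda_b-\lambda_a$ by an amount bounded in terms of $n$ and $D$. For large $C$, Step 2 applies, and
$$
a\dg (a_*,u_d)\dg (b_*,v)\dg b .\quad\Box
$$

\begin{cor}
Let $a$ and $b$ be lists of the same size with entries in $[0,D]$. If $\lambda_a(k)<\lambda_b(k)$ for $0<k<D$, then $a^N\dg b^N$ for all sufficiently large $N$.
\end{cor}

\section{Two variables}

In this section $n=2$, so that $\rho(d)=d+2$. Given lists $a$ and $b$, put $\alpha_i=a_i+2$ and $\beta_j=b_j+2$. The lists have the same size if and only if
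\begin{equation}\label{mom}
\sum\alpha_i=\sum\beta_j\ \ \ \text{and}\ \ \ \sum\alpha_i^2=\sum\beta_j^2 ,
\end{equation}
that is, if and only if the words $\omega(a)$ and $\omega(b)$ have the same length and the same sum.

For an integer $h\geq 0$, let $\sigma(h)$ be the least integer $\sigma\geq 0$ with $h\leq\binom{\sigma}{2}$.

\begin{lem}\label{lex}
Let $W\subseteq T_d$ be spanned by the first $h$ monomials in the lexicographic order. Then $T_1W$ is spanned by the first $h+\sigma(h)$ monomials of degree $d+1$.
\end{lem}
{\em Proof}. We may assume that $h>0$. Write $h=\binom{j+1}{2}+l$ with $1\leq l\leq j+1$, so that $\sigma(h)=j+2$. The monomials of $W$ are those divisible by $s_0^{d-j+1}$, together with the first $l$ of those in which $s_0$ has exponent $d-j$. The monomials of $T_1W$ have the same description in degree $d+1$, with $l+1$ in place of $l$. Their number is $\binom{j+2}{2}+l+1=h+j+2$. $\quad\Box$

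\medskip

For integers $u\geq 2$ and $x$, put
$$
\|x\|_u=r(u-r),\ \ \ \text{where}\ \ r\equiv x \!\!\pmod u\ \ \text{and}\ \ 0\leq r\leq u .
$$
This is an even function of $x$, and it is subadditive. Indeed, if $r+r'\leq u$, then $\|r\|_u+\|r'\|_u-\|r+r'\|_u=2rr'$, and the case $r+r'>u$ follows by passing to $u-r$ and $u-r'$.

Put $A_u=\sum_{\alpha_i>u}\alpha_i$ and $B_u=\sum_{\beta_j>u}\beta_j$. For $u=k+2$, we have
$$
\lambda_a(k)=\sum_{\alpha_i>u}\alpha_i(\alpha_i-u)\ \ \ \text{and}\ \ \ A_u=\lambda_a(k)-\lambda_a(k+1).
$$

\begin{lem}\label{quad}
Let $k\geq 0$ and $u=k+2$. For any integers $r_i$ with $0\leq r_i\leq\alpha_i$,
$$
\sum r_i(r_i-u)\leq\lambda_a(k)-\Big\|\sum r_i-A_u\Big\|_u .
$$
Equality holds if $r_i=\alpha_i$ whenever $\alpha_i>u$, $r_i=0$ whenever $\alpha_i<u$, and at most one of the remaining $r_i$ lies outside $\{0,u\}$.
\end{lem}
{\em Proof}. If $\alpha_i\leq u$, then $r_i(r_i-u)=-\|r_i\|_u$. If $\alpha_i>u$, put $x=\alpha_i-r_i$. Since $\alpha_i\geq\max(u,x)$,
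$$
\alpha_i(\alpha_i-u)-r_i(r_i-u)=x(2\alpha_i-u-x)\geq x\,|u-x|\geq\|x\|_u=\|r_i-\alpha_i\|_u .
$$
Now add over $i$ and use subadditivity. In the case described in the last sentence of the lemma, all these estimates are equalities and at most one of the terms $\|\cdot\|_u$ is nonzero. $\quad\Box$

\begin{thm}\label{two}
Let $n=2$, and let $a$ and $b$ be lists of the same size. Put $\lambda=\lambda_b-\lambda_a$, and let $c$ be the length of $b$ minus the length of $a$. The following conditions are equivalent:

(a) $(a,e)\dg (b,e)$ for some list $e$;

(b) for every $m$, the sum of the first $m$ letters of $\omega(a)$ is at most the sum of the first $m$ letters of $\omega(b)$;

(c) $\lambda(k)\geq\|\lambda(k)-\lambda(k+1)\|_{k+2}$ for all $k\geq 0$;

(d) $c\geq 0$, and $T^c$ has a graded quotient of finite length with Hilbert series
$$
\frac{c-\sum_j t^{b_j+2}+\sum_i t^{a_i+2}}{(1-t)^3}.
$$
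\end{thm}
{\em Proof}. We always write $u=k+2$. Condition (c) then reads $\lambda(k)\geq\|B_u-A_u\|_u$.

(a) $\Rightarrow$ (c). Common entries do not affect (c), so we may assume that $a\dg b$. Apply Lemma \ref{limit} to the sublist of entries greater than $k$, and put $r_j=\sigma(\dim W_j)$. Since $\dim T_{b_j}=\binom{\beta_j}{2}$, we have $r_j\leq\beta_j$. By Macaulay's theorem and Lemma \ref{lex},
$$
\sum r_j\leq\sum(\dim T_1W_j-\dim W_j)\leq\sum_{a_i>k}(\dim T_{a_i+1}-\dim T_{a_i})=A_u .
$$
As $A_u\leq\sum\beta_j$, we can increase the $r_j$, keeping $r_j\leq\beta_j$, until $\sum r_j=A_u$. Then
$$
\sum_{\alpha_i>u}\binom{\alpha_i}{2}=\sum\dim W_j\leq\sum\binom{r_j}{2}.
$$
Together with Lemma \ref{quad} for the list $b$, this gives
\begin{equation}\label{chain}
\lambda_a(k)=\sum_{\alpha_i>u}\alpha_i(\alpha_i-u)\leq\sum r_j(r_j-u)\leq\lambda_b(k)-\|A_u-B_u\|_u .
\end{equation}

(b) $\Rightarrow$ (c). The first $A_u$ letters of $\omega(a)$ fill exactly the blocks with $\alpha_i>u$. Suppose that $r_j$ of the first $A_u$ letters of $\omega(b)$ lie in the $j$-th block. Then $\sum r_j=A_u$, and (b) says that $\sum_{\alpha_i>u}\binom{\alpha_i}{2}\leq\sum\binom{r_j}{2}$. So (\ref{chain}) holds again.

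(c) $\Rightarrow$ (b). Let $r'_i$ and $r_j$ count how many of the first $m$ letters lie in the $i$-th block of $\omega(a)$ and in the $j$-th block of $\omega(b)$, respectively. Let $u$ be the length of the block of $\omega(b)$ that contains the $m$-th letter. The numbers $r_j$ give equality in Lemma \ref{quad}. Using (c), subadditivity, and Lemma \ref{quad} for $a$, we get
$$
\sum r_j(r_j-u)=\lambda_b(k)-\|m-B_u\|_u\geq\lambda_a(k)-\|m-A_u\|_u\geq\sum r'_i(r'_i-u).
$$
Since $\sum r_j=\sum r'_i=m$, it follows that $\sum\binom{r_j}{2}\geq\sum\binom{r'_i}{2}$.

(c) $\Rightarrow$ (d). We construct a lexicographic submodule in the sense of Hulett \cite{H}. Its Hilbert function should be
$$
h(k)=\sum_j\dim T_{k-\beta_j}-\sum_i\dim T_{k-\alpha_i}=\sum_j\binom{(u-\beta_j)_+}{2}-\sum_i\binom{(u-\alpha_i)_+}{2}.
$$
Fix $k\geq 0$ and put
$$
g=h(k+1)-h(k)=\sum_j(u-\beta_j)_+-\sum_i(u-\alpha_i)_+ .
$$
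By (\ref{mom}), we have $g\equiv B_u-A_u\pmod u$ and
$$
\lambda(k)=\sum_j\beta_j(u-\beta_j)_+-\sum_i\alpha_i(u-\alpha_i)_+=(u-1)g-2h(k).
$$
Write $g=mu+r$ with $0\leq r<u$. Then (c) becomes
\begin{equation}\label{mac}
h(k)\leq m\binom{u}{2}+\binom{r}{2}.
\end{equation}
Note that $\binom{r}{2}<\binom{u}{2}=\dim T_k$. So $h(k)\geq 0$ forces $m\geq 0$, and hence $h(k+1)\geq h(k)$. As $h(0)=0$, all values of $h$ are nonnegative.

Take a free module with a basis $e_1,e_2,\ldots$ in degree $0$. In each degree, list first the monomials of $Te_1$ in the lexicographic order, then those of $Te_2$, and so on. Let $I_k$ be the span of the first $h(k)$ monomials of degree $k$. Write $h(k)=m'\binom{u}{2}+h'$ with $0\leq h'<\binom{u}{2}$. By Lemma \ref{lex}, $T_1I_k$ is spanned by the first $h(k)+m'u+\sigma(h')$ monomials of degree $k+1$.

By (\ref{mac}), either $m'<m$, or $m'=m$ and $\sigma(h')\leq r$. Since $\sigma(h')\leq u$, in both cases $m'u+\sigma(h')\leq g$. So $T_1I_k\subseteq I_{k+1}$, and $I=\oplus I_k$ is a submodule.

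For large $k$, the equalities (\ref{mom}) give $h(k)=c\dim T_k$. Hence $c\geq 0$, and $I$ coincides in large degrees with $T^c=Te_1\oplus\cdots\oplus Te_c$. Multiplying by a high power of $s_0$, we see that $I\subseteq T^c$. The quotient $T^c/I$ has finite length and the required Hilbert series.

(d) $\Rightarrow$ (a). If $c=0$, then $a=b$. Otherwise, let $T^c/I$ be the given quotient. Its Hilbert series shows that $I_0=I_1=0$. So in its minimal free resolution
$$
0\ra F_3\ra F_2\ra F_1\ra T^c ,
$$
the modules $F_1$, $F_2$, $F_3$ are generated in degrees $\geq 2$. Lemma \ref{res} yields a degeneration $e\dg e'$, where $e$ comes from $F_2$ and $e'$ from $F_1\oplus F_3$. Computing the Hilbert series from the resolution, we find that $\gamma_{e'}-\gamma_e=\gamma_b-\gamma_a$. Therefore
$$
(a,e)\dg (a,e')=(b,e).\quad\Box
$$

{\em Example 2}. Let $a=(3^7,1^5)$ and $b=(4^3,2^6,0^4)$. Both lists have size $(120,85)$, and
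$$
\lambda(1)=8,\ \ \ \lambda(2)=1,\ \ \ \lambda(3)=18 .
$$
By Corollary 2, $a^N\dg b^N$ for all large $N$. But $\|\lambda(2)-\lambda(3)\|_4=3>\lambda(2)$, so there is no list $e$ with $(a,e)\dg (b,e)$. The series in (d) is $1+3t+2t^2+3t^3$, which violates Macaulay's bound. In particular, one cannot take $C=1$ in Theorem \ref{margin}.

\section{Limits of KW-models}

A KW-model with signal number $q$ consists of a KW-pencil and a linear map $M:\mathbb{F}^q\ra Y$. If the Kronecker indices are $d=(d_1,\ldots ,d_p)$, then $Y\simeq T(d)_0$, and $M$ defines a homogeneous homomorphism $\widetilde{M}:T^q\ra T(d)$.

We recall the following from \cite{L}. The behavior of the model is the solution set of $\widetilde{M}(1,\partial)w=0$ (proof of Theorem 1 there). The model is proper if and only if $s_0$ is not a zero divisor on $T^q/Im\,\widetilde{M}^{tr}$ (Lemma 5 there). A proper model is minimal if its size is the smallest among proper KW-models with the same behavior.

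\begin{lem}\label{open}
If the matrix $[\,s_1K_1+\cdots +s_nK_n\ \ M\,]$ of a KW-model has full row rank over $\mathbb{F}(s_1,\ldots ,s_n)$, then the model is proper and minimal. This rank condition holds if and only if $\widetilde{M}(0,s_1,\ldots ,s_n)$ has full row rank.
\end{lem}
{\em Proof}. By the exact sequence (5) of \cite{L}, the cokernel of $\sum s_iK_i-s_0L$ is the part of $T(d)$ lying in nonnegative degrees. Tensoring with the fraction field of $T/s_0T$, we obtain the second assertion.

So assume that $\widetilde{M}^{tr}$ is injective modulo $s_0$. If $\widetilde{M}^{tr}x$ is divisible by $s_0$, then so is $x$. Hence the model is proper. Moreover, $Im\,\widetilde{M}^{tr}$ is free, with a basis in the degrees $d_1,\ldots ,d_p$.

Take another proper KW-model with the same behavior, with indices $d'$ and homomorphism $\widetilde{M}_1$. By Oberst's duality theorem \cite{O}, polynomial matrices with the same smooth (or distributional) solutions on $\mathbb{R}^n$ have the same row module. By properness, both $Im\,\widetilde{M}^{tr}$ and $Im\,\widetilde{M}_1^{tr}$ equal the homogenization of this row module. A homogeneous generating set of a graded free module contains a basis. So $d$ is a sublist of $d'$, and the first model is minimal. $\quad\Box$

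\begin{thm}
Let $q$ be at least the length of $b$. Then $a\dg b$ if and only if some minimal proper KW-model with signal number $q$ and indices $b$ is a limit of minimal proper KW-models with indices $a$.
\end{thm}
{\em Proof}. For the ``if'' part, forget $M$. Conversely, let pencils $P_m$ similar to $KW(a)$ converge to $KW(b)$. Choose $M$ so that $\widetilde{M}=[\,diag(s_1^{b_j})\ \ 0\,]$. The model $(KW(b),M)$ satisfies the rank condition of Lemma \ref{open}. This condition is open, so $(P_m,M)$ satisfies it for large $m$. All these models are proper and minimal. $\quad\Box$

\section{Concluding remark}

Theorems 1 and 2 determine the degeneration order on lists with entries in $[0,D]$, except within a bounded distance from the boundary of the weighted dominance cone. We have not computed the constant $C$. In two variables, Theorem 3 describes all jumps, including those near the boundary, but it allows common Jordan summands. For modules in general, common summands cannot be cancelled from a degeneration (see Carlson's example in Riedtmann \cite{R}). We do not know whether the list $e$ in Theorem 3 can always be taken empty.

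\end{document}
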